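# Uniform iteration bounds for modified multiplicative updates for nonnegative matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** The multiplicative updates of Lee and Seung for nonnegative matrix factorization (NMF) are commonly run with a small lower bound $\varepsilon$ on all variables. Takahashi and Hibi proved that all limit points are then stationary and that a stopping test with tolerance $\delta$ is eventually passed, but they gave no bound on the number of iterations. In this paper, we prove such bounds for the Euclidean distance and the I-divergence. They hold for every initial point, and their constants depend only on the matrix sizes and, for the I-divergence, on a lower bound for the nonzero entries of the normalized data. We show that the algorithms of Takahashi and Hibi stop within $O(1/(\varepsilon\delta))$ iterations and that this order is sharp. We then show that if the test is evaluated after balancing the two factors, all but $O(\delta^{-2}\log(1/\varepsilon))$ iterates of the same sequence pass it. The logarithmic dependence on $\varepsilon$ is also sharp.

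**Keywords** Nonnegative matrix factorization · Multiplicative update · Global convergence · Iteration complexity

## 1 Introduction

In nonnegative matrix factorization (NMF) [14,15], one looks for nonnegative matrices $W$ and $H$ of small inner dimension whose product is close to a nonnegative data matrix $V$. The best-known methods for this task are the two multiplicative updates of Lee and Seung [15], one for the Euclidean distance and one for the I-divergence.

These updates cannot move a variable away from zero, and their denominators may vanish. Gillis and Glineur [9] therefore proposed to replace every value below a constant $\varepsilon>0$ with $\varepsilon$. Takahashi and Hibi [19] proved, for both error measures, that the resulting sequence is bounded and that its limit points are stationary for the problem with lower bound $\varepsilon$. They deduced that a relaxed optimality test is passed after finitely many iterations. Their theorem was later extended to many other error functions [20].

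However, these results do not tell us how long one has to wait. The dependence on $\varepsilon$ is particularly important, because values such as $10^{-16}$ are used in practice. The usual argument, which adds up the decreases of the objective function, gives a bound of order $(\varepsilon\delta)^{-2}$ for tolerance $\delta$. There are two obstacles to a better bound. First, a column of $W$ can be of size $1/\varepsilon$ while the corresponding row of $H$ is of size $\varepsilon$. Second, a variable close to $\varepsilon$ can violate the optimality conditions badly while causing almost no decrease.

The aim of this paper is a quantitative global convergence theorem that overcomes both obstacles. We bound the total number of iterates that are not approximately stationary, uniformly in the data and the initial point. For the test of Takahashi and Hibi, this number is $O(1/(\varepsilon\delta))$, and the order is attained for both updates. If the test is applied to a rescaled copy of the iterate with the same product $WH$, the number is $O(\delta^{-2}\log(1/\varepsilon))$, and an example needs $\Omega(\delta^{-1}\log(1/\varepsilon))$ iterations. The updates themselves are left unchanged, and no nondegeneracy assumption is made.

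Section 2 describes the updates and the tests. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 concludes the paper.

## 2 Nonnegative matrix factorization and modified multiplicative updates

Let $V\in\mathbb R_+^{n\times m}$, $W\in\mathbb R_+^{n\times r}$, $H\in\mathbb R_+^{r\times m}$ and $Y=WH$. The symbol $\|\cdot\|$ denotes the Euclidean norm of any array. The objective function $f$ is one of

$$f_{\rm E}=\|V-Y\|^2,\qquad f_{\rm D}=\sum_{i,j}\Big\{V_{ij}\log\frac{V_{ij}}{Y_{ij}}-V_{ij}+Y_{ij}\Big\},$$

where $0\log0=0$. We regard $x=(W,H)$ as a vector with $d=r(n+m)$ coordinates $x_p$ and consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X=[\varepsilon,\infty)^d. \tag{1}$$

Let $w_a$ be the $a$-th column of $W$ and $h_a$ the $a$-th row of $H$. The following notation treats the two factors together.

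- If $x_p=H_{aj}$, then $u_p=w_a$ and $v_p=h_a$, and $Q_p$ denotes column $j$ of any $n\times m$ matrix $Q$.
- If $x_p=W_{ia}$, then $u_p=h_a$ and $v_p=w_a$, and $Q_p$ denotes row $i$ of $Q$.

We put

$$\begin{aligned}
R&=2(Y-V), & D_p&=2\langle u_p,Y_p\rangle &&\text{for } f_{\rm E},\\
R_{ij}&=1-V_{ij}/Y_{ij}, & D_p&=\langle u_p,\mathbf 1\rangle &&\text{for } f_{\rm D}.
\end{aligned}$$

Then $\partial_pf=\langle u_p,R_p\rangle$, and the modified multiplicative update [9,19] is

$$x_p'=\max(x_p^*,\varepsilon),\qquad x_p^*=x_p\Big(1-\frac{\partial_pf(x)}{D_p(x)}\Big). \tag{2}$$

Here $x_p^*\ge0$ is the value given by the rule of Lee and Seung. A *half-step* applies (2) to all entries of one factor. One iteration takes $x^k=(W^k,H^k)$ first to $x^{k+1/2}=(W^k,H^{k+1})$ and then to $x^{k+1}=(W^{k+1},H^{k+1})$.

Multiplying $V$ by $\lambda>0$ and $W,H,\varepsilon$ by $\sqrt\lambda$ commutes with (2). We therefore normalize the data as follows.

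**Assumption 1** *All entries of $V$ lie in $[0,1]$, and $0<\varepsilon\le1/2$.*

We write $\Lambda=\log(1/\varepsilon)$ and let $Z(x)$ be the array of rank-one terms, $Z_{iaj}=W_{ia}H_{aj}$. We also define

$$G(x)=\max_p x_pg_p(x),\qquad g_p(x)=\begin{cases}|\partial_pf(x)|,&x_p>\varepsilon,\\ \max(0,-\partial_pf(x)),&x_p=\varepsilon.\end{cases}$$

The function $G$ is lower semicontinuous on $X$. It vanishes exactly at the stationary points of (1), that is, the points satisfying the Karush-Kuhn-Tucker conditions.

The stopping test of Takahashi and Hibi, which we call the *plain test*, has tolerances $\delta,\delta'>0$ and requires for all $p$ that

$$\partial_pf(x)\ge-\delta,\qquad x_p-\varepsilon\le\delta'\ \text{ if }\ \partial_pf(x)>\delta. \tag{3}$$

Its outcome depends on how the size of each rank-one term is divided between $w_a$ and $h_a$. To remove this dependence, let $s_p=(\|u_p\|/\|v_p\|)^{1/2}$ and $\bar x_p=s_px_p$. The point $\bar x$ satisfies $Z(\bar x)=Z(x)$, $\|\bar w_a\|=\|\bar h_a\|$ and $\partial_pf(\bar x)=\partial_pf(x)/s_p$. The *balanced test* is (3) in these coordinates, with $\delta'=\delta$:

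$$\partial_pf(\bar x)\ge-\delta,\qquad \bar x_p-s_p\varepsilon\le\delta\ \text{ if }\ \partial_pf(\bar x)>\delta. \tag{4}$$

Finally, $\bar x$ is an approximate stationary point of the original NMF problem, with constraints $W,H\ge0$, if for all $p$

$$\partial_pf(\bar x)\ge-\delta,\qquad \bar x_p\le\delta\ \text{ if }\ \partial_pf(\bar x)>\delta. \tag{5}$$

## 3 Uniform bounds for the modified multiplicative updates

### 3.1 Euclidean distance

The main result for the Euclidean distance is the following.

**Theorem 1** *Let $f=f_{\rm E}$. There is a constant $C$, depending only on $n,m,r$, such that the following statements hold for all $V$ and $\varepsilon$ satisfying Assumption 1 and all $x^0\in X$.*

*(i) The sequence $\{x^k\}$ converges to a stationary point of (1), and $\sum_{k\ge1}\|Z(x^{k+1})-Z(x^k)\|\le C\Lambda$.*

*(ii) For every $\sigma\in(0,1]$, at most $C/\sigma$ indices $k$ satisfy $G(x^k)>\sigma$.*

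*(iii) For every $\delta\in(0,1]$, the iterate $x^k$ fails (4) for at most $C\Lambda/\delta^2$ indices $k$. If $\varepsilon\le\delta^2/C$, the same is true of (5).*

The proof is given in Section 4. In particular, with $\varepsilon=\delta^2/C$, an approximate stationary point of the original problem is found within $O(\delta^{-2}\log(2/\delta))$ iterations from any initial point.

Theorem 1 bounds the running time of the following procedure. With the plain test, it is Algorithm 1 of [19].

**Algorithm 1**

Input: $V$, $r$, $\varepsilon$, $x^0\in X$, and one of the tests (3) and (4) with $\delta\in(0,1]$.
Step 1: Set $k=0$.
Step 2: Compute $x^{k+1}$ by (2) with $f=f_{\rm E}$.
Step 3: Return $x^{k+1}$ if it passes the test. If not, increase $k$ by one and repeat Step 2.

**Theorem 2** *There are a constant $C=C(n,m,r)$ and an absolute constant $c>0$ with the following properties.*

*(a) With the plain test and any $\delta'$, Algorithm 1 stops within $C/(\varepsilon\delta)$ iterations. If $(n,m,r)=(2,2,1)$ and $\varepsilon\le1/4$, it needs more than $1/(128\varepsilon\delta)$ iterations for some $V$ and $x^0$.*

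*(b) With the balanced test, Algorithm 1 stops within $C\Lambda/\delta^2$ iterations. If $(n,m,r)=(2,3,2)$, $\delta\le c$ and $\varepsilon\le\delta^3$, it needs at least $c\Lambda/\delta$ iterations for some $V$ and $x^0$.*

*Proof* If $G(x)\le\varepsilon\delta$, then $g_p(x)\le\delta$ for all $p$, so (3) holds. The upper bounds thus follow from Theorem 1 (ii) and (iii). The lower bounds are Lemmas 9 and 11 below. □

### 3.2 I-divergence

For the I-divergence, the constants depend on one more parameter $\mu\in(0,1]$. Zero entries of $V$ are still allowed.

**Theorem 3** *Let $f=f_{\rm D}$, and let all nonzero entries of $V$ be at least $\mu$. Then the statements of Theorem 1 hold with $C$ depending only on $n,m,r,\mu$, and with the bound in (ii) replaced by $C(\Lambda+1/\sigma)$.*

Let **Algorithm 2** be Algorithm 1 with $f_{\rm D}$ in place of $f_{\rm E}$.

**Theorem 4** *Under the hypothesis of Theorem 3, the upper bounds of Theorem 2 hold for Algorithm 2 with $C=C(n,m,r,\mu)$. Moreover, there is an absolute constant $c>0$ with the following properties.*

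*(a) If $(n,m,r)=(2,2,2)$, $\mu=1$ and $\varepsilon\le\min(c,\delta)$, Algorithm 2 with the plain test needs at least $c/(\varepsilon\delta)$ iterations for some $V$ and $x^0$.*

*(b) The lower bound of Theorem 2 (b) holds for Algorithm 2 with $\mu=1/4$.*

*Proof* Since $\Lambda\le1/(\varepsilon\delta)$, the upper bounds follow from Theorem 3 as before. The lower bounds are Lemmas 10 and 11 below. □

### 3.3 Related works

The closest work is that of Takahashi and Hibi [19], whose convergence and termination theorems are strengthened by Theorems 1–4. Takahashi *et al.* [20] extended those theorems to a large class of error functions. Stationarity of limit points is also known for Lin's modification [17], for regularized updates [22] and for extrapolated updates [10]. These results are qualitative.

Convergence of the whole sequence for fixed $V$ and $\varepsilon$ is within reach of the standard Kurdyka-Łojasiewicz method [1,4], and we do not claim it as new. That method has recently been applied to joint multiplicative updates by Leplat [16] and to the Bregman projected gradient method by Chen and So [3]. The rates it yields depend on the individual problem. The new content of part (i) is the uniform bound on the length.

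Regarding complexity, Lyu [18] proved a bound of order $\delta^{-2}$, up to logarithms, for a block descent method on a fixed compact set. Josz [11] proved that the smallest gradient norm along the gradient method is $o(1/k)$ for a fixed definable function with bounded gradient trajectories. Neither result addresses the degeneration that occurs in (2) as $\varepsilon\to0$. Chen, Li and So [2] showed that mirror descent can remain arbitrarily long near a nonstationary boundary point. Lemma 11 measures this effect for (2), and part (iii) limits its total cost.

Our proofs borrow several ideas. Selecting a point of smallest gradient on each level set is due to Kurdyka [12] and, for families, to D'Acunto and Kurdyka [5]. Bounds on the size of the set of near-critical values go back to Yomdin [21], and a qualitative theorem for unbounded domains is in [13]. Lemma 1 is a uniform version in logarithmic coordinates. The covering in Lemma 4 is the classical proof of the Hardy-Littlewood maximal inequality. Lemma 5 quantifies the familiar observation that a persistently negative derivative makes a variable grow geometrically. Lemmas 6 and 7 refine calculations in [8,15,19].

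## 4 Proofs

From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $n,m,r$ and, for $f_{\rm D}$, on $\mu$. We write $\Delta_k=f(x^k)-f(x^{k+1})$.

We call a set or function *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$ of globally subanalytic sets. Semialgebraic sets are definable, and so is the logarithm restricted to a compact subinterval of $(0,\infty)$. We use the following standard facts [6,7].

- (D1) A set described by a first-order formula involving definable sets is definable. A definable family of nonempty sets has a definable selection.
- (D2) For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^d$, each domain splits into a uniformly bounded number of points and open intervals. On each of these intervals, every coordinate of the map is $C^1$ and either constant or strictly monotone. In particular, the sets in a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.
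- (D3) A definable function $\phi:(0,1/2]\to\mathbb R$ either vanishes near $0$, or $\phi(t)/t^q$ has a finite nonzero limit as $t\downarrow0$ for some rational $q$.

Both main theorems will be derived from the next proposition.

**Proposition 1** *Suppose that a compact set $K\subset[\varepsilon,1/\varepsilon]^d$ is assigned to each admissible pair $(V,\varepsilon)$ so that the following three conditions hold.*

1. *The set $\{(V,\varepsilon,x):x\in K\}$ and the function $f$ on it are definable. On $K$, the quantities $f$, $\|Z\|$, $\|R\|$ and $D_p/\|u_p\|$ are at most $C$, and $\|R(x)-R(x')\|\le C\|Z(x)-Z(x')\|$.*
2. *Each sequence generated by (2) has an index $k_0$ such that $x^k,x^{k+1/2}\in K$ for all $k\ge k_0$.*
3. *If $x\to x'$ is a half-step between points of $K$, then $\Delta=f(x)-f(x')\ge0$ and $\|Z(x')-Z(x)\|\le C\sqrt\Delta$. Moreover, $|x_p\partial_pf(x)|\le C\sqrt\Delta$ for every updated coordinate with $x_p^*\ge\varepsilon$.*

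*Then statements (i)–(iii) of Theorem 1 hold when the sum and the counts are restricted to $k>k_0$.*

We first prove Proposition 1, then verify its conditions for the two updates, and finally construct the examples.

### 4.1 Proof of Proposition 1

For $\sigma>0$, let $S(\sigma)=\{f(x):x\in K,\ G(x)\le\sigma\}$, and let $|S(\sigma)|$ be its Lebesgue measure. Although $K$ may become arbitrarily large as $\varepsilon\to0$, this measure has a bound independent of $\varepsilon$.

**Lemma 1** *The set $S(\sigma)$ has at most $C$ connected components, and*

$$\sum_{l\in\mathbb Z}2^l|S(2^{-l})|\le C\Lambda,\qquad |S(\sigma)|\le C\sigma. \tag{6}$$

*Proof* The derivatives $\partial_pf$ are rational in $(V,x)$, so $G$ is definable. The first claim follows from (D2).

For $\lambda\in f(K)$, let $\psi(\lambda)$ be the minimum of $G$ on $\{x\in K:f(x)=\lambda\}$. It is attained by lower semicontinuity, and $S(\sigma)=\{\lambda:\psi(\lambda)\le\sigma\}$. By (D1), a minimizer $\xi(\lambda)$ can be chosen definably in $(V,\varepsilon,\lambda)$.

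Apply (D2) to $\xi$, and let $I$ be one of the resulting open intervals. A nonconstant coordinate $\xi_p$ is strictly monotone and at least $\varepsilon$ on $I$, so it exceeds $\varepsilon$ throughout $I$. For such a coordinate, $|\xi_p\partial_pf(\xi)|\le\psi$. Differentiating $f(\xi(\lambda))=\lambda$ gives

$$1=\sum_p\partial_pf(\xi)\,\xi_p'\le\psi(\lambda)\sum_p|(\log\xi_p)'|.$$

Each $\log\xi_p$ is monotone on $I$ with values in $[-\Lambda,\Lambda]$. Summing over the intervals, we obtain

$$\int_{f(K)}\frac{d\lambda}{\psi(\lambda)}\le C\Lambda. \tag{7}$$

The sum of $2^l$ over all $l$ with $\psi(\lambda)\le2^{-l}$ is at most $2/\psi(\lambda)$. This proves the first inequality of (6).

For the second, define

$$\phi(\varepsilon)=\sup_{V,\ \sigma>0}\frac{|S(\sigma)|}{\sigma}.$$

By (7), $\phi(\varepsilon)\le C\log(1/\varepsilon)$. The measure $|S(\sigma)|$ is the sum of the lengths of a bounded number of components, whose endpoints are definable in $(V,\varepsilon,\sigma)$. Hence $\phi$ is definable by (D1). If $\phi$ were unbounded near $0$, then by (D3) it would grow like a positive power of $1/\varepsilon$, contradicting the logarithmic bound. Away from $0$, the logarithmic bound itself is bounded. Thus $\phi\le C$. □

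**Lemma 2** *There is a constant $C_1$ such that $G(x^{k+1})\le C_1\sqrt{\Delta_k}$ for all $k\ge k_0$.*

*Proof* The quantity $x_p\partial_pf$ equals $\sum_iZ_{iaj}R_{ij}$ or $\sum_jZ_{iaj}R_{ij}$. By Conditions 1 and 3, its values at $x^k$, $x^{k+1/2}$ and $x^{k+1}$ differ by at most $C\sqrt{\Delta_k}$.

Let $x\in\{x^k,x^{k+1/2}\}$ be the point from which coordinate $p$ is updated. If $x_p^*\ge\varepsilon$, then $|x_p\partial_pf(x)|\le C\sqrt{\Delta_k}$ by Condition 3. If $x_p^*<\varepsilon$, then $\partial_pf(x)>0$ and $x_p^{k+1}=\varepsilon$, so only the negative part of the derivative enters $g_p(x^{k+1})$. In both cases, $x_p^{k+1}g_p(x^{k+1})\le C\sqrt{\Delta_k}$. □

**Lemma 3** *We have $\sum_{k\ge k_0}\sqrt{\Delta_k}\le C\Lambda$. For every $\sigma>0$, at most $C/\sigma$ indices $k\ge k_0$ satisfy $\sqrt{\Delta_k}>\sigma$.*

*Proof* We may assume that $C_1=2^b$ with $b$ an integer. Let $N_l$ be the number of $k\ge k_0$ with $2^{-l-1}<\sqrt{\Delta_k}\le2^{-l}$. For these $k$, the values $f(x^{k+1})$ belong to $S(2^{b-l})$ by Lemma 2. Any two of these values are more than $4^{-l-1}$ apart, because $f(x^{k+1})-f(x^{k'+1})\ge\Delta_{k'}$ for $k<k'$. Counting them in each component gives

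$$N_l\le C+4^{l+1}|S(2^{b-l})|.$$

Since $f$ is bounded on $K$, we also have $N_l=0$ for $l<-C$. The first inequality of (6) now gives $\sum_l2^{-l}N_l\le C\Lambda$, which proves the first claim. The second inequality gives $N_l\le C2^l$. Summing this over all $l$ with $2^{-l}>\sigma$ proves the second claim. □

To deal with very small variables, we have to look at several iterations together. For $\sigma\in(0,1]$, call an index $k>k_0$ *$\sigma$-active* if there is an integer $T$ such that

$$1\le T\le1/\sigma,\qquad f(x^k)-f(x^{k+T})\ge\sigma^2T. \tag{8}$$

**Lemma 4** *At most $C/\sigma$ indices are $\sigma$-active.*

*Proof* Put $S=S(C_1\sigma)$. If $k>k_0$ and $f(x^k)\notin S$, then $\sqrt{\Delta_{k-1}}>\sigma$ by Lemma 2. By Lemma 3, there are at most $C/\sigma$ such indices.

Let $I$ be a component of $S$. Since $f(x^k)$ is nonincreasing, $J=\{k>k_0:f(x^k)\in I\}$ consists of consecutive integers. Discard the indices $k\in J$ with $k+\lfloor1/\sigma\rfloor\notin J$. There are at most $1/\sigma$ of them.

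Among the remaining active indices of $J$, let $k_1$ be the first, with an integer $T_1$ as in (8). Let $k_2$ be the first one not less than $k_1+T_1$, and continue in this way. The intervals $[k_i,k_i+T_i)$ are disjoint, cover the remaining active indices, and have both endpoints in $J$. Therefore

$$\sigma^2\sum_iT_i\le\sum_i\{f(x^{k_i})-f(x^{k_i+T_i})\}\le|I|.$$

Thus $J$ contains at most $1/\sigma+|I|/\sigma^2$ active indices. By Lemma 1, the sum over all components is at most $C/\sigma$. □

**Lemma 5** *There is a constant $c_1\in(0,\log2)$ with the following property. If $\delta\in(0,1]$, $k>k_0$ and $\partial_pf(\bar x^k)<-\delta$ for some $p$, then $k$ is $\sigma$-active for $\sigma=c_1\delta^2/\Lambda$.*

*Proof* Let $a$ be the index of the rank-one term containing $x_p$. Put

$$\varphi(x)=\frac{\partial_pf(x)}{\|u_p\|}=\Big\langle\frac{u_p}{\|u_p\|},R_p\Big\rangle,\qquad \nu=\|w_a^k\|\,\|h_a^k\|,\qquad \beta=\frac{\delta}{\sqrt\nu}.$$

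Since $\|u_p\|/s_p=\sqrt\nu$ at $x^k$, the hypothesis says that $\varphi(x^k)<-\beta$. Both $\nu$ and $|\varphi|$ are bounded by Condition 1, so $c\delta\le\beta\le C$.

Whenever $x_p$ is updated from a point of $K$ at which $\varphi\le-\beta/2$, it is multiplied by at least $1+c\beta$, because $D_p\le C\|u_p\|$. As $\beta\le C$ and $\Lambda\ge\log2$, there is an integer $T$ with

$$1\le T\le C\Lambda/\beta,\qquad(1+c\beta)^T>\varepsilon^{-2}.$$

The coordinate stays in $[\varepsilon,1/\varepsilon]$. Hence $\varphi(x^t)>-\beta/2$ for some integer or half-integer $t\in[k,k+T]$.

We next show that this change of $\varphi$ requires a change of $Z$. Up to transposition, $u_pv_p^T$ is the $a$-th slice of $Z$. Apply it to the fixed unit vector $v_p(x^k)/\|v_p(x^k)\|$. At both $x^k$ and $x^t$, the result is a positive multiple of the respective $u_p$, and at $x^k$ its norm is $\nu$. By the inequality

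$$\Big\|\frac y{\|y\|}-\frac z{\|z\|}\Big\|\le\frac{2\|y-z\|}{\|y\|},$$

the unit vector $u_p/\|u_p\|$ changes by at most $2\|Z(x^t)-Z(x^k)\|/\nu$. Using Conditions 1 and 3, the bound $\nu\le C$ and the Cauchy-Schwarz inequality, we get

$$\frac\beta2\le|\varphi(x^t)-\varphi(x^k)|\le\frac C\nu\|Z(x^t)-Z(x^k)\|\le\frac C\nu\sqrt{T\{f(x^k)-f(x^{k+T})\}}.$$

Consequently,

$$\sqrt{\frac{f(x^k)-f(x^{k+T})}T}\ge\frac{c\beta\nu}T\ge\frac{c\beta^2\nu}\Lambda=\frac{c\delta^2}\Lambda.$$

The size $\nu$ of the rank-one term has canceled. Since also $T\le C\Lambda/\delta\le C\Lambda/\delta^2$, condition (8) holds when $c_1$ is small enough. □

We can now complete the proof of Proposition 1.

*Statement (i).* The bound on the sum follows from Lemma 3 and Condition 3. Every half-step satisfies $\varepsilon\|x'-x\|\le\|Z(x')-Z(x)\|\le C\sqrt\Delta$, so $\{x^k\}$ is a Cauchy sequence. By Lemma 2, $G(x^k)\to0$, and the limit is stationary by lower semicontinuity.

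*Statement (ii).* This follows directly from Lemmas 2 and 3.

*Statement (iii).* By Lemmas 4 and 5, the first condition in (4) and (5) fails at most $C\Lambda/\delta^2$ times. If the second condition in (4) fails at $x$, then $(x_p-\varepsilon)\partial_pf(x)>\delta^2$, so $G(x)>\delta^2$. By (ii), this happens at most $C/\delta^2$ times.

It remains to treat the second condition in (5). We claim that

$$x_p\partial_pf(x)\le C_2(G(x)+\varepsilon)\qquad\text{for all }x\in K\text{ and all }p. \tag{9}$$

Fix $a$. By symmetry, we may assume $\|w_a\|\le\|h_a\|$. Then $\|w_a\|^2\le\|Z\|\le C$, so $|\partial f/\partial H_{aj}|\le C$. Thus $H_{aj}\,\partial f/\partial H_{aj}$ is at most $G$ if $H_{aj}>\varepsilon$, and at most $C\varepsilon$ otherwise. Furthermore,

$$\sum_iW_{ia}\frac{\partial f}{\partial W_{ia}}=\sum_{i,j}Z_{iaj}R_{ij}=\sum_jH_{aj}\frac{\partial f}{\partial H_{aj}}.$$

Each term on the left is at least $-G$, and (9) follows.

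If the second condition in (5) fails, then $x_p\partial_pf(x)>\delta^2$. For $\varepsilon\le\delta^2/(2C_2)$, inequality (9) then gives $G(x)>\delta^2/(2C_2)$. By (ii), this also happens at most $C/\delta^2$ times. □

### 4.2 Proof of Theorem 1

We first give two lemmas that cover both objective functions. Put $M=\max(n,m)$ and $\pi_{iaj}=Z_{iaj}/Y_{ij}$, so that $\sum_a\pi_{iaj}=1$.

**Lemma 6** *For every integer or half-integer $t\ge1$, we have $x^t\in[\varepsilon,1/\varepsilon]^d$, and all entries of $Z(x^t)$ are at most $M$.*

*Proof* Let $x\in X$ and $x_p=H_{aj}$. The case of $W$ is symmetric. For $f_{\rm E}$, the inequality $Y_{ij}\ge W_{ia}H_{aj}$ gives

$$D_p\ge2\|u_p\|^2x_p, \tag{10}$$

and hence $x_p^*=2x_p\langle u_p,V_p\rangle/D_p\le\sqrt n/\|w_a\|$. For $f_{\rm D}$, we have

$$D_px_p^*=\sum_iV_{ij}\pi_{iaj}\le n. \tag{11}$$

In both cases, $x_p^*\le1/\varepsilon$ and $W_{ia}x_p^*\le M$. Thus every updated entry is at most $1/\varepsilon$. If an entry is set to $\varepsilon$ and the other factor has already been updated, the corresponding entries of $Z$ are at most $1$. □

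**Lemma 7** *Let $x\to x'$ be a half-step from $x\in X$, let $\Delta=f(x)-f(x')$, and let $\pi'=\pi(x')$. Then*

$$\Delta\ge\sum_p\frac{D_p(x)}{2x_p}(x_p'-x_p)^2\qquad\text{for }f_{\rm E}, \tag{12}$$

$$\Delta\ge\sum_pD_p(x)\Big(\sqrt{x_p'}-\sqrt{x_p}\Big)^2+\sum_{i,a,j}V_{ij}\Big(\sqrt{\pi'_{iaj}}-\sqrt{\pi_{iaj}}\Big)^2\qquad\text{for }f_{\rm D}. \tag{13}$$

*In particular, $\Delta\ge\frac12\sum_pD_p(x)(\sqrt{x_p'}-\sqrt{x_p})^2$ in both cases.*

*Proof* By symmetry, assume that $H$ is updated. Below, $p$ runs over the entries of $H$.

For $f_{\rm E}$, put $\eta=H'-H$. Since $x_p'$ lies between $x_p$ and $x_p^*$,

$$\partial_pf(x)\,\eta_p=-\frac{D_p}{x_p}(x_p^*-x_p)\eta_p\le-\frac{D_p}{x_p}\eta_p^2.$$

The Cauchy-Schwarz inequality gives

$$\|W\eta\|^2\le\sum_{i,j}Y_{ij}\sum_a\frac{W_{ia}\eta_{aj}^2}{H_{aj}}=\sum_p\frac{D_p}{2x_p}\eta_p^2.$$

Since $-\Delta=\sum_p\partial_pf(x)\eta_p+\|W\eta\|^2$, we obtain (12).

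For $f_{\rm D}$, multiply the identity

$$\log\frac{Y'_{ij}}{Y_{ij}}=\log\frac{H'_{aj}}{H_{aj}}+\log\frac{\pi_{iaj}}{\pi'_{iaj}}$$

by $V_{ij}\pi_{iaj}$ and sum over all indices. Together with the equality in (11), this yields

$$\Delta=\sum_pD_p\Big\{x_p^*\log\frac{x_p'}{x_p}-x_p'+x_p\Big\}+\sum_{i,a,j}V_{ij}\pi_{iaj}\log\frac{\pi_{iaj}}{\pi'_{iaj}}.$$

Either $x_p^*=x_p'$, or $x_p^*<x_p'\le x_p$. Hence replacing $x_p^*$ with $x_p'$ does not increase the right-hand side. For $y,z>0$, the bound $\log\sqrt{z/y}\le\sqrt{z/y}-1$ gives

$$y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2.$$

Applying this to both sums, and using $\sum_a\pi_{iaj}=\sum_a\pi'_{iaj}$, proves (13). □

Now let $f=f_{\rm E}$ and take $K$ to be

$$K_{\rm E}=\{x\in[\varepsilon,1/\varepsilon]^d:Z_{iaj}\le M\text{ for all }i,a,j\}.$$

This family is semialgebraic, $f$ is a polynomial, $Y$ is bounded on $K_{\rm E}$, and $R$ is affine in $Z$. Therefore Condition 1 holds. Condition 2 holds with $k_0=1$ by Lemma 6.

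By (10) and (12),

$$\Delta\ge\sum_p\|u_p\|^2(x_p'-x_p)^2=\|Z(x')-Z(x)\|^2.$$

If $x_p$ is updated and $x_p^*\ge\varepsilon$, its term in (12) equals $(x_p\partial_pf)^2/(2x_pD_p)$. Here $x_pD_p\le C$, because it is twice a sum of products $Z_{iaj}Y_{ij}$. Thus Condition 3 holds, and Proposition 1 proves Theorem 1. □

### 4.3 Proof of Theorem 3

The additional difficulty for $f_{\rm D}$ is that $R$ is unbounded when $Y_{ij}$ is small and $V_{ij}>0$. The next lemma shows that this can occur only in a short initial phase.

**Lemma 8** *There is a constant $\tau>0$ such that each sequence has an index $k_0$, with $1\le k_0\le C\Lambda$, from which on $Y_{ij}\ge\tau$ at all iterates and half-steps whenever $V_{ij}>0$.*

*Proof* At $x^1$ we have $\varepsilon^2\le Y_{ij}\le rM$, so $f(x^1)\le C\Lambda$. Since $f\ge0$, there is an index $k$ with $1\le k\le C\Lambda$ and $\Delta_k\le\mu/(4r)$.

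Fix $(i,j)$ with $V_{ij}>0$, and choose $a$ with $\pi_{iaj}(x^k)\ge1/r$. By (13), $\sqrt{\pi_{iaj}}$ changes by at most $1/(2\sqrt r)$ in the next half-step. Hence $\pi_{iaj}(x^{k+1/2})\ge1/(4r)$. By (11) and its counterpart for $W$,

$$H_{aj}^{k+1}\sum_{i'}W_{i'a}^k\ge\frac\mu r,\qquad W_{ia}^{k+1}\sum_{j'}H_{aj'}^{k+1}\ge\frac\mu{4r}.$$

The product of the two sums is at most $nmM$, by Lemma 6 applied to $x^{k+1/2}$. Therefore

$$Y_{ij}(x^{k+1})\ge W_{ia}^{k+1}H_{aj}^{k+1}\ge\frac{\mu^2}{4r^2nmM}.$$

It follows that $f(x^{k+1})\le C$. Put $k_0=k+1$. The bound $f\le C$ persists by Lemma 7, and every summand of $f_{\rm D}$ is nonnegative. Thus, from $k_0$ on, $V_{ij}\log(V_{ij}/Y_{ij})\le C+1$. For $V_{ij}\ge\mu$, this gives $Y_{ij}\ge\tau:=\mu e^{-(C+1)/\mu}$. □

Now take

$$K=\{x\in K_{\rm E}:Y_{ij}\ge\tau\text{ whenever }V_{ij}>0\}.$$

On this family, $f$ involves logarithms only of numbers in the fixed interval $[\tau,rM]$, so it is definable. The matrix $R$ is bounded and Lipschitz in $Y$, and $D_p\le\sqrt M\|u_p\|$. Therefore Condition 1 holds. Condition 2 follows from Lemmas 6 and 8.

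The first sum in (13) equals $\|\sqrt{Z(x')}-\sqrt{Z(x)}\|^2$, with square roots taken entrywise. Hence $\|Z(x')-Z(x)\|\le2\sqrt{M\Delta}$. If $x_p$ is updated and $x_p^*\ge\varepsilon$, then

$$|x_p\partial_pf(x)|=D_p|x_p'-x_p|\le\sqrt M\,\|Z(x')-Z(x)\|.$$

Thus Condition 3 holds, and Proposition 1 applies. By Lemmas 6 and 8, the indices $k\le k_0$ add at most $C\Lambda$ to the sum in (i) and to each count. This proves Theorem 3. □

### 4.4 Lower bounds in Theorems 2 and 4

All constants in this subsection are absolute.

**Lemma 9** *Let $f=f_{\rm E}$, $(n,m,r)=(2,2,1)$ and $\varepsilon\le1/4$. For some $V$ and $x^0$, the plain test fails for all $1\le k\le1/(128\varepsilon\delta)$.*

*Proof* Put $\gamma=16\varepsilon\delta$ and $q=1-\gamma$. We may assume $\gamma\le1/8$, since otherwise there is no such $k$. Take $V=\operatorname{diag}(1,q)$ and $w^0=\alpha_0(1,1)^T$ with $\alpha_0=1/(8\varepsilon)$. Let $h^0$ be any feasible vector.

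As long as the lower bound does not intervene, (2) is the power method:

$$w^k=\alpha_k(1,q^{2k})^T,\qquad h^{k+1}=\frac{(1,q^{2k+1})}{\alpha_k(1+q^{4k})},\qquad \frac{\alpha_{k+1}}{\alpha_k}=\frac{1+q^{4k}}{1+q^{4k+2}}\in[1,q^{-2}].$$

For $1\le k\le1/(8\gamma)$, we have $q^{2k}\ge3/4$ and $\alpha_0\le\alpha_k\le4\alpha_0/3$. The entries of $w^k$ are then at least $3/(32\varepsilon)>\varepsilon$, and those of $h^k$ are at least $9\varepsilon/4$. So the formulas are valid in this range. With $z=q^{2k-1}\ge3/4$, they give

$$\frac{\partial f}{\partial H_{11}}(x^k)=-2\alpha_k(1-q^2)\frac{z^2}{1+z^2}\le-\frac{18}{25}\alpha_0\gamma<-\delta.\qquad\square$$

**Lemma 10** *Let $f=f_{\rm D}$, $r=2$ and $V=\begin{pmatrix}1&1\\0&1\end{pmatrix}$. If $\varepsilon$ is sufficiently small and $\varepsilon\le\delta\le1$, then for some initial point the plain test fails for all $1\le k\le c/(\varepsilon\delta)$.*

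*Proof* Put $\zeta=A\varepsilon\delta$, where $A\ge200$ is a constant to be chosen, and start from

$$W^0=\begin{pmatrix}1/(8\varepsilon)&\zeta/(2\varepsilon)\\ \varepsilon&\zeta/\varepsilon\end{pmatrix},\qquad H^0=\begin{pmatrix}8\varepsilon&4\varepsilon\\ \varepsilon&\varepsilon/\zeta\end{pmatrix}.$$

Write $e_{ij}=Y_{ij}-1$ for $(i,j)\ne(2,1)$. Call a point *regular* if $W_{21}=H_{21}=\varepsilon$, the other six entries are within one percent of their initial values, and all three $|e_{ij}|$ are at most $2\zeta$. The initial point is regular.

Let $\doteq$ denote equality up to an error $C(\zeta^2+\varepsilon^2)$, with $C$ independent of $A$. Since $\varepsilon^2\le\zeta/A$ and $\zeta\le A\varepsilon$, we can make all such errors below at most $\zeta/1000$ by choosing first $A$ large and then $\varepsilon$ small.

At a regular point, put $b_a=W_{1a}H_{a2}$ and $\theta_a=b_a/(1+b_a)\in[0.3,0.4]$. The numbers $W_{11}H_{11}$, $W_{22}H_{22}$ and $b_1+b_2$ are $1+O(\zeta)$. Also, $W_{21}/W_{11}\doteq0$, and $\zeta'=H_{21}/H_{22}$ lies in $[0.99\zeta,1.02\zeta]$. The multipliers $x_p^*/x_p$ of $H_{21}$ and $W_{21}$ are $\theta_2+O(\zeta)$ and $\theta_1+O(\zeta)$, so these entries remain equal to $\varepsilon$. Up to $\doteq$, the other multipliers are

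$$\begin{array}{lll}
H_{11}:\ 1-e_{11},&H_{12}:\ 1-e_{12},&H_{22}:\ 1-\dfrac{b_2e_{12}+e_{22}}{1+b_2},\\[2mm]
W_{11}:\ 1-\dfrac{e_{11}+b_1e_{12}}{1+b_1},\quad&W_{12}:\ 1-e_{12},\quad&W_{22}:\ 1-e_{22}-\zeta'.
\end{array}$$

These six entries exceed $2\varepsilon$, so the lower bound does not affect their updates. Up to $\doteq$, a half-step therefore maps $(e_{11},e_{12},e_{22})$ to

$$\begin{aligned}
&\big(0,\ \theta_2(e_{12}-e_{22}),\ -\theta_2(e_{12}-e_{22})\big)&&\text{if }H\text{ is updated},\\
&\big(-\theta_1(e_{12}-e_{11}),\ \theta_1(e_{12}-e_{11}),\ -\zeta'\big)&&\text{if }W\text{ is updated}.
\end{aligned}$$

Both maps preserve the bounds $|e_{ij}|\le2\zeta$, and the six multipliers are $1+O(\zeta)$. By induction, all points are regular during the first $c/\zeta$ iterations.

Let $y_k$ be the value of $e_{12}-e_{22}$ at $x^k$. Composing the two maps gives

$$y_{k+1}\doteq\kappa_ky_k+\zeta',\qquad e_{11}(x^{k+1})\doteq-\kappa_ky_k,\qquad\kappa_k\in[0.09,0.16].$$

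Since $y_0\doteq0$, we obtain $y_k\ge0.9\zeta$ for $k\ge1$ and $e_{11}(x^k)\le-0.08\zeta$ for $k\ge2$. Hence, for $2\le k\le c/\zeta$,

$$\frac{\partial f}{\partial H_{11}}(x^k)=W_{11}\Big(\frac{e_{11}}{Y_{11}}+\frac{W_{21}}{W_{11}}\Big)\le-\frac{0.99}{8\varepsilon}\cdot0.07\zeta<-\frac{A\delta}{200}\le-\delta.$$

Taking $x^1$ as the initial point completes the proof. □

**Lemma 11** *Let $f$ be $f_{\rm E}$ or $f_{\rm D}$, and let $(n,m,r)=(2,3,2)$. If $\delta$ is sufficiently small and $\varepsilon\le\delta^3$, then for some $V\in[1/4,1]^{2\times3}$ and $x^0$ the balanced test fails for all $k\le c\Lambda/\delta$.*

*Proof* Put $\gamma=4\delta$ and

$$\hat W=\begin{pmatrix}1/2&3/4\\1/2&1/4\end{pmatrix},\qquad\hat H=\begin{pmatrix}1&1&1/2\\0&0&1/2\end{pmatrix},\qquad E=\begin{pmatrix}1&-1&0\\-1&1&0\end{pmatrix}.$$

Let $V=\hat W\hat H+\gamma E$. At $\hat x=(\hat W,\hat H)$, both objective functions have $R=-2\gamma E$. Hence $\partial f/\partial H_{21}=-\gamma$ and $\partial f/\partial H_{22}=\gamma$ there, and all other derivatives vanish.

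Let $x^0$ be $\hat x$ with its two zeros replaced by $\varepsilon$. Put $\omega(x)=\|\sqrt x-\sqrt{\hat x}\|$, so that $\omega(x^0)=\sqrt{2\varepsilon}$. Since $f$ is convex as a function of $Y$, we have for $\omega(x)\le1$

$$f(x)-f(\hat x)\ge\gamma(H_{22}-H_{21})-2\gamma\langle E,(W-\hat W)(H-\hat H)\rangle\ge-C\gamma\,\omega(x)^2. \tag{14}$$

At $x^0$ the first-order terms cancel, so

$$f(x^0)-f(\hat x)\le C\varepsilon^2\le C\gamma\,\omega(x^0)^2. \tag{15}$$

The gradient is Lipschitz near $\hat x$, uniformly in $\gamma$. We can therefore fix a small constant $\theta>0$ such that $\omega(x)\le\theta\gamma$ implies the following: every derivative is within $\gamma/2$ of its value at $\hat x$, all $D_p$ are at least $c$, and the scale $s_p$ of $H_{21}$ is less than $2$. Such a point fails the balanced test, because the balanced derivative for $H_{21}$ is below $-\gamma/4=-\delta$. Its multipliers are $1+O(\gamma)$, so the next half-step ends at a point with $\omega\le1$.

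For integers $t\ge0$, define

$$L_t=\omega(x^0)+\sum_{s<t}\big\|\sqrt{x^{(s+1)/2}}-\sqrt{x^{s/2}}\big\|\ \ge\ \omega(x^{t/2}).$$

Let $t_1$ be the first $t$ with $L_t>\theta\gamma$. If there is none, we are done. For $0\le s<t\le t_1$, Lemma 7, the Cauchy-Schwarz inequality, (14) and (15) give

$$(L_t-L_s)^2\le C(t-s)\{f(x^0)-f(x^{t/2})\}\le C_3(t-s)\gamma L_t^2.$$

Thus $L_t\le2L_s$ whenever $t-s\le T:=\lfloor1/(4C_3\gamma)\rfloor$. It follows that

$$2^{\lceil t_1/T\rceil}>\frac{\theta\gamma}{\sqrt{2\varepsilon}}\ge c\,\varepsilon^{-1/6},$$

where we used $\delta\ge\varepsilon^{1/3}$. For small $\delta$, this implies $t_1\ge c\Lambda/\delta$. □

## 5 Conclusion

We have replaced the qualitative convergence and termination theorems for the modified multiplicative updates with bounds that are uniform in the normalized data and the initial point. The algorithms of Takahashi and Hibi stop within $O(1/(\varepsilon\delta))$ iterations, and this order cannot be improved. If the same iterates are balanced before testing, only $O(\delta^{-2}\log(1/\varepsilon))$ of them fail, and the logarithmic dependence on $\varepsilon$ cannot be improved.

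Two questions remain open. Our constants come from o-minimality, so they are not explicit and may grow rapidly with $n$, $m$ and $r$. Also, for the balanced test, a factor $1/\delta$ separates the upper bound from the lower bound.
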